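\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{prob}[defi]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[defi]{Remark}
\newtheorem{exam}[defi]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CE}{\mathrm{CE}}

\begin{document}

\title[The error of the correlated diffusion approximation]{Robust reinsurance for recursive preferences: a sharp lower bound on the error of the correlated diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

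\begin{abstract}
This paper asks whether the robust consumption, investment and reinsurance problem for a diffusion surplus correlated with the stock approximates the same problem for an insurer who pays individual claims. We assume a geometric Brownian stock, constant premium rates, bounded claims, continuous rebalancing, and Epstein--Zin preferences with risk aversion $\gamma$ and elasticity of intertemporal substitution both above one. For non-zero correlation the answer is negative along \emph{every} approximating sequence: the certainty equivalent tends to infinity, although it is finite in the diffusion model. We then find the slowest possible divergence. Consider models with vanishing claim sizes, subject to a fixed asymptotic bound on the sum of squared claims, which reproduce the law of the diffusion at $N$ equally spaced dates. Under a homothetic entropy penalty, the least limiting certainty equivalent is asymptotic to an explicit constant times $N^{1/(\gamma-1)}$. Without ambiguity aversion it is exponential in $N$. If the ambiguity-averse insurer must keep the retention in $[0,1]$, the asymptotics are unchanged for $\gamma>3$, and the order is $\sqrt N$ for $\gamma\le3$.
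\end{abstract}

\maketitle

\section{Introduction}

Reinsurance and investment problems become tractable when aggregate claims are replaced by a Brownian motion with drift. Dependence between the insurance and financial markets is then often introduced by correlating this Brownian motion with the one driving the stock; see \cite{browne,bs,dp}. The solution is meant to describe an insurer with many small claims.

Dadzie, Kuissi-Kamdem and Ndengo \cite{dkn} study this model for an insurer with Epstein--Zin utility \cite{de,xing} and the homothetic ambiguity penalty of Maenhout \cite{maenhout}. They give closed-form strategies and a value function, and they compare the correlated, uncorrelated and ambiguity-neutral cases. Guo, Li and Zhou \cite{glz} add a stochastic drift to the stock and take the diffusion surplus to be independent of it. Neither paper examines the passage from individual claims to the diffusion.

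That passage has been justified for some problems without a correlated stock. B\"auerle \cite{bauerle} proves convergence of optimal reinsurance and dividend values, and Cohen and Young \cite{cy1,cy2} obtain rates for ruin probabilities and dividends. On the other hand, weak convergence of markets need not imply convergence of optimal utilities; counterexamples and sufficient conditions are given in \cite{ks,bdg}. These results leave open the possibility that some well-chosen sequence of claim processes justifies the correlated model.

We show that no such sequence exists when the stock, the constant premium rates and the continuous rebalancing of \cite{dkn} are kept and claims are bounded. If the correlation $\rho^S$ is non-zero, every approximating sequence admits an asymptotic arbitrage with small non-negative retentions, and the certainty equivalent diverges (Theorem~\ref{thm:div}). The reason is that claims have paths of finite variation. Integration by parts then lets the insurer replicate, through the stock, a treaty whose retention is chosen \emph{after} the stock return of the period is known.

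Our main result, Theorem~\ref{thm:main}, measures this effect. Suppose that claim sizes vanish, that the sum of their squares obeys a fixed asymptotic bound, and that the law of the diffusion is reproduced at $N$ equally spaced dates. For risk aversion $\gamma>1$, elasticity of intertemporal substitution (EIS) $\psi>1$ and ambiguity aversion $\Phi>0$, the least limiting certainty equivalent is asymptotic to
\begin{equation}\label{eq:intro}
\CE^S\cdot\Big(\frac{\gamma-1}{4\Phi}\,\frac{(\rho^S)^2}{1-(\rho^S)^2}\,N\Big)^{\frac1{\gamma-1}},
\end{equation}
where $\CE^S$ is the certainty equivalent under full reinsurance. The lower bound comes from a strategy that needs no knowledge of the claim intensity, and explicit claim processes show that it is sharp. For $\Phi=0$ the growth is exponential. Thus Maenhout's equivalence between ambiguity aversion and the higher risk aversion $\gamma+\Phi$, which holds in the diffusion model, fails here even in order of magnitude. We are not aware of an earlier lower bound of this kind for any criterion.

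Several ideas come from earlier work. Quadratic covariations converge under predictable uniform tightness \cite[Sect.~VI.6]{js}, so it is classical that an approximating sequence must violate that condition. This alone gives neither a solvent strategy with non-negative retention nor a rate. Arbitrage from lagged correlation is discussed in \cite{hk}, and asymptotic arbitrage with exponentially small failure probability in \cite{fs}. Entropy penalties for jump risk, and their difference from penalties for diffusion risk, are studied in \cite{bl}. Our two bounds follow the pattern of the Chernoff--Stein lemma in hypothesis testing. They use the Donsker--Varadhan entropy inequality and the posterior process of the sequential test for a Brownian drift.

Section~\ref{sec:model} sets out the models and the problem. Section~\ref{sec:main} states the results and the supporting lemmas, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

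\section{Model and problem formulation}\label{sec:model}

\subsection{Probability setting and wealth process}

Fix a horizon $T>0$. All filtrations satisfy the usual conditions and have trivial $\F_0$. There is a bond with interest rate $r\ge0$ and a stock with $\dd S_t=S_t((r+\mu)\dd t+\sigma\dd W_t)$, where $\sigma>0$ and $W$ is a Brownian motion of the filtration. Put $\eta:=\mu/\sigma$.

Let $\widehat U$ be the aggregate claims, and let $p^{in}$ and $p^{re}$ be the constant premium rates of the insurer and the reinsurer. We call $R_t:=p^{re}t-\widehat U_t$ the underwriting result. A retention $\pi^{re}$ yields the cash flow $(p^{in}-p^{re})\dd t+\pi_t^{re}\dd R_t$. Subtract from wealth the present values of the remaining premium deficit and of a constant terminal liability. The resulting free surplus satisfies
\begin{equation}\label{eq:X}
\dd X_t=(rX_t-c_t)\dd t+\pi^S_t(\mu\,\dd t+\sigma\,\dd W_t)+\pi^{re}_t\,\dd R_t,\qquad X_0=x_0,
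\end{equation}
where $c$ is the consumption rate and $\pi^S$ the amount in the stock. The initial free surplus $x_0>0$ is the same in all models.

In the \emph{diffusion model} of \cite{dkn}, the filtration is generated by a planar Brownian motion $(W,W^{re})$, and $R$ equals
\begin{equation}\label{eq:diff}
R^\infty_t:=\nu^{re}\kappa\zeta\,t+\sqrt{\kappa\beta}\,\big(\rho^SW_t+\rho^{re}W^{re}_t\big).
\end{equation}
Here $\kappa,\zeta,\beta,\nu^{re}>0$, $(\rho^S)^2+(\rho^{re})^2=1$ and $\rho^{re}\ne0$. We write $\rho:=\rho^S$, $\bar\rho:=|\rho^{re}|$ and $v:=\bar\rho^2\kappa\beta$.

\begin{defi}
A \emph{claims model} $\M$ with claim bound $b$ consists of a filtered probability space, a Brownian motion $W$ of its filtration, and a process $R_t=p^{re}t-\widehat U_t$. Here $p^{re}>0$, and $\widehat U$ is an adapted non-decreasing step process with $\widehat U_0=0$ and finitely many jumps, each of size at most $b$.
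\end{defi}

Claims may depend in any adapted way on the stock, on earlier claims and on other information. The quadratic variation $[R]_T$ is the sum of the squared claims.

\begin{exam}
The diffusion is a limit of claims models. Take $p^{re}=v/b$ and claims of size $b$ with intensity $(v/b-\varphi_t)/b$, where
\[
\varphi_t:=\min\Big\{\nu^{re}\kappa\zeta+\sqrt{\kappa\beta}\,\rho\,\frac{W_t-W_{(t-b)^+}}{b},\ \frac vb\Big\}.
\]
As $b\to0$, $\int_0^t\varphi_s\dd s\to\nu^{re}\kappa\zeta t+\sqrt{\kappa\beta}\rho W_t$ uniformly in probability. The martingale $R-\int\varphi\,\dd s$ is orthogonal to $W$, has jumps of size $b$, and has predictable variation tending to $vt$. The martingale central limit theorem gives $(W,R)\Rightarrow(W,R^\infty)$.
\end{exam}

\begin{defi}
A predictable triple $(c,\pi^S,\pi^{re})$ is \emph{admissible} if $c\ge0$, $\pi^{re}$ is non-negative and locally bounded, $\int_0^T(c_t+|\pi^S_t|^2)\dd t<\infty$ a.s., and $X\ge0$. It is a \emph{quota-share} strategy if in addition $\pi^{re}\le1$.
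\end{defi}

\subsection{The problem of the ambiguity-averse insurer}

Throughout, $\delta>0$ is the discount rate, $\gamma>1$, $\psi>1$, $\Phi\ge0$ and $\theta:=(1-\gamma)/(1-1/\psi)<0$.

Let $\Q\sim\PP$ have density process $D$ and finite relative entropy. Then $\log D$ is a $\Q$-submartingale. It is of class (D), because $1-1/D_\tau\le\log D_\tau\le\E^\Q_\tau[\log D_T]$ for all stopping times $\tau$. Let $K$ be the increasing process in its Doob--Meyer decomposition, so that
\begin{equation}\label{eq:K}
\E^\Q_s[\log(D_\tau/D_s)]=\E^\Q_s[K_\tau-K_s]\qquad\text{for stopping times }\tau\ge s.
\end{equation}
For $\Phi>0$, let $\mathcal Q$ be the set of such measures for which $K$ is continuous, and put $a:=(\gamma-1)/\Phi$. For $\Phi=0$, let $\mathcal Q:=\{\PP\}$ and omit all terms containing $a$ or $1/\Phi$.

The utility process under $\Q$ should satisfy
\[
V_t=\E^\Q_t\Big[e^{-\delta\theta T}\frac{X_T^{1-\gamma}}{1-\gamma}+\int_t^T\delta e^{-\delta s}\frac{c_s^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)V_s\big)^{1-1/\theta}\dd s+\frac{1-\gamma}{\Phi}\int_t^TV_s\,\dd K_s\Big].
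\]
For a Brownian drift distortion $\xi$ we have $K=\frac12\int\|\xi\|^2\dd s$, and this is the criterion (2.13) of \cite{dkn}. Multiplying a jump intensity $\lambda$ by $\phi$ adds the usual term $\int\lambda(\phi\log\phi-\phi+1)\dd s$ to $K$.

We work with $Y=(1-\gamma)V$. Put $q:=1-1/\theta>1$, $\ell_t:=\delta|\theta|e^{-\delta t}c_t^{1-1/\psi}$ and
\[
\mathcal LY:=Y-\int_0^\cdot\ell_sY_s^q\,\dd s-a\int_0^\cdot Y_s\,\dd K_s.
\]
A non-negative c\`adl\`ag process $Y$ is a \emph{solution} (\emph{subsolution}, \emph{supersolution}) if $\mathcal LY$ is a local $\Q$-martingale (submartingale, supermartingale).

\begin{prop}\label{prop:exist}
For each admissible strategy, $\Q\in\mathcal Q$ and $z>0$, there is a unique bounded solution $Y^z$ with $Y^z_T=e^{-\delta\theta T}(X_T+z)^{1-\gamma}$. It increases as $z\downarrow0$. If there is a solution of class (D) for $z=0$, then it is the limit of $Y^z$.
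\end{prop}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

We set $V_0^\Q:=\lim_{z\downarrow0}Y^z_0/(1-\gamma)\in[-\infty,0]$ and
\[
\V(\M):=\sup_{(c,\pi^S,\pi^{re})\text{ admissible}}\ \inf_{\Q\in\mathcal Q}V_0^\Q.
\]
The value over quota-share strategies is $\V^{qs}(\M)\le\V(\M)$, and the value of the diffusion model is $\V^\infty$. The certainty equivalent of a value $\V$ is $\CE(\V):=((1-\gamma)\V)^{1/(1-\gamma)}$. It tends to infinity exactly when $\V\to0$.

Fix a constant $M>\kappa\beta T$. In the classical Cram\'er--Lundberg scaling, $[R]_T$ tends to $\kappa\beta T$.

\begin{defi}
Let $h:=T/N$ and $t_j:=jh$. A sequence $(\M_n)$ of claims models is \emph{$N$-accurate} if, as $n\to\infty$,
\begin{itemize}
\item[1.] $b_n\to0$ and $\PP([R^n]_T>M)\to0$;
\item[2.] $(W^n_{t_j},R^n_{t_j})_{j\le N}$ converges in law to $(W_{t_j},R^\infty_{t_j})_{j\le N}$.
\end{itemize}
\end{defi}

\begin{prob}
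Determine the behaviour, as $N\to\infty$, of
\[
\V_N:=\inf\Big\{\liminf_{n\to\infty}\V(\M_n):\ (\M_n)\text{ is $N$-accurate}\Big\}
\]
and of the analogous quantity $\V_N^{qs}$.
\end{prob}

\section{Solution to the approximation problem}\label{sec:main}

We begin with two benchmarks. For $k,s\in\mathbb R$ define
\begin{gather*}
A_k(t):=e^{-k(T-t)}+\delta^\psi\int_0^{T-t}e^{-ku}\dd u,\qquad k(s):=\delta\psi-(\psi-1)\Big(r+\frac{s^2}{2(\gamma+\Phi)}\Big),\\
\Upsilon_s(t,x):=e^{-\delta\theta t}\big(A_{k(s)}(t)^{\frac1{\psi-1}}x\big)^{1-\gamma}.
\end{gather*}
Put $\eta^{re}:=(\nu^{re}\kappa\zeta/\sqrt{\kappa\beta}-\rho^S\eta)/\rho^{re}$ and $\eta_*:=(\eta^2+(\eta^{re})^2)^{1/2}$. The next result is essentially Maenhout's \cite{maenhout}. We prove it because the computation is needed later.

\begin{prop}\label{prop:bench}
\begin{itemize}
\item[$(i)$] In every claims model, the value over strategies with $\pi^{re}=0$ is $\V^S:=\Upsilon_\eta(0,x_0)/(1-\gamma)$.
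\item[$(ii)$] We have $\V^\infty\le\Upsilon_{\eta_*}(0,x_0)/(1-\gamma)<0$. The first inequality is an equality if $\eta^{re}/\rho^{re}\ge0$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{remark}
The value in $(ii)$ differs from formula (3.15) of \cite{dkn}. For $\Phi=0$ and a common Sharpe ratio $\eta_*$, that formula gives the certainty equivalent $x_0/A_{k'}(0)$, where $k=k(\eta_*)$ and $k/\psi+(1-1/\psi)k'=\delta^\psi$. Since $A_{\delta^\psi}(0)=1$, H\"older's inequality gives $1/A_{k'}(0)\le A_k(0)^{1/(\psi-1)}$, strictly unless $k=\delta^\psi$. In the strict case that formula understates the optimum. Both certainty equivalents are finite, which is what matters below.
\end{remark}

\begin{thm}\label{thm:div}
Suppose $\rho^S\ne0$. Let $(\M_n)$ be claims models with $\sup_nb_n<\infty$ such that $(W^n,R^n)\Rightarrow(W,R^\infty)$ in the Skorokhod space. Let $x_1,H,\varepsilon>0$. For all large $n$ there is an admissible strategy with initial capital $x_1$, $c=0$ and $0\le\pi^{re}\le\varepsilon$, such that $\PP(X_T\ge H)\ge1-\varepsilon$. Moreover,
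\[
\lim_{n\to\infty}\V^{qs}(\M_n)=\lim_{n\to\infty}\V(\M_n)=0>\V^\infty.
\]
\end{thm}

The main result gives the rate. It involves the constant
\[
I:=\frac14\Big(\frac{\rho^S}{\rho^{re}}\Big)^2.
\]

\begin{thm}\label{thm:main}
Suppose $\rho^S\ne0$ and $\gamma,\psi>1$.
\begin{itemize}
\item[$(i)$] If $\Phi>0$, then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}N\,\V_N=\frac{\V^S}{aI}=\frac{4\Phi}{\gamma-1}\Big(\frac{\rho^{re}}{\rho^S}\Big)^2\V^S.
\end{equation}
If also $\gamma>3$, then $N\V^{qs}_N$ has the same limit.
\item[$(ii)$] If $\gamma\le3$ or $\Phi=0$, then $\CE(\V_N^{qs})/\sqrt N$ lies between two positive constants for large $N$.
\item[$(iii)$] If $\Phi=0$, then $-I\le\liminf_N\frac1N\log|\V_N|\le\limsup_N\frac1N\log|\V_N|<0$.
\end{itemize}
\end{thm}

\begin{remark}
Equation \eqref{eq:main} is \eqref{eq:intro} with $\CE^S=\CE(\V^S)$. The limit does not depend on $M$, on the claim moments or on the loading. In the extremal models, a public signal of probability about $e^{-IN}$ announces that retention will be unprofitable. The insurer is then left with $\V^S$, and the entropy penalty gives this event the weight $1/(aIN)$.
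\end{remark}

\begin{remark}
Correlation is the cause of the divergence. If $\rho^S=0$ and the claims are compound Poisson, with $R$ having the mean and variance of $R^\infty$, then $\V(\M)$ is at most the ambiguity-neutral diffusion value. This is shown at the end of Appendix~\ref{app:B}.
\end{remark}

Both theorems are deduced in Appendix~\ref{app:D} from the four lemmas below. The first is a comparison principle of the type used in \cite{xing}. The second bounds the weight that the insurer can give to a rare event.

\begin{lemm}\label{lem:comp}
Let $s\in[0,T]$ and let $\tau$ be a stopping time with values in $[s,T]$. On $[s,\tau]$, let $Y$ be a subsolution of class (D) and $Y'$ a supersolution. Then
\[
(Y_s-Y'_s)^+\le\E^\Q_s\big[e^{-a(K_\tau-K_s)}(Y_\tau-Y'_\tau)^+\big].
\]
In particular, $Y_s\le\E_s^\Q[e^{-a(K_\tau-K_s)}Y_\tau]$.
\end{lemm}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

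\begin{lemm}\label{lem:cap}
Let $\Phi>0$, $\Q\in\mathcal Q$, $s\le t$, $B\in\F_t$ and $L>0$. Then
\[
\E^\Q_s\big[e^{-a(K_t-K_s)}\one_B\big]\le\frac1{aL}+\frac{e^L}{L}\,\PP(B\,|\,\F_s).
\]
\end{lemm}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

The remaining lemmas provide the insurer's strategy and the extremal models.

\begin{lemm}\label{lem:strat}
Suppose $\rho^S\ne0$, and let $x_1,\varepsilon>0$. There are $c_0,C_0,N_0>0$ with the following property. Let $N\ge N_0$, let $x_1<H\le e^{c_0N}$, and let $(\M_n)$ be $N$-accurate. For all large $n$ there is a strategy with $c=0$ and $0\le\pi^{re}\le C_0H/\sqrt N$ whose discounted wealth $Z$ is positive and starts at $x_1$. The events $B_i:=\{Z_{t_i}<H\}$ decrease in $i$, and
\[
\PP(B_i)\le e^{3\varepsilon N-Ii},\qquad 1\le i\le N.
\]
\end{lemm}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\begin{lemm}\label{lem:ex}
Let $\varepsilon>0$ and $t_*:=h/2$. For every large $N$ there is an $N$-accurate sequence whose members have the following properties.
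\begin{itemize}
\item[$(i)$] The filtration is generated by $W$, a Brownian motion $W'$, a Poisson random measure $\mathcal P$ and the process $\one_{\{\vartheta\le t\wedge t_*\}}$. Here $\vartheta$ is exponential with rate $e^{-(I+\varepsilon)N}/t_*$, and $W,W',\mathcal P,\vartheta$ are independent.
\item[$(ii)$] Claims have size $b$ and are obtained by thinning $\mathcal P$ at a bounded intensity. The drift $\varphi$ of $R$ vanishes on $[0,t_*]$, and $\E\int_0^T\varphi_t^+\dd t\le C\sqrt N$, with $C$ independent of $n$ and $N$.
\item[$(iii)$] There is an event $E'\in\sigma(W,W',\mathcal P)$ such that $\varphi\le0$ on $\{\vartheta\le t_*\}\setminus E'$. Its probability does not depend on $n$ and tends to $0$ as $N\to\infty$.
\end{itemize}
\end{lemm}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\section{Numerical illustration}\label{sec:num}

We take the parameters of \cite[Table~1]{dkn}: $r=0.05$, $\mu=0.04$, $\sigma=0.25$, $\delta=0.08$, $\gamma=5$, $\psi=1.5$, $T=10$, $\kappa=1.5$, $\zeta=\beta=1$, $\nu^{re}=0.5$, $\rho^S=-1/2$, $\rho^{re}=\sqrt3/2$ and $\Phi=2$. Proposition~\ref{prop:bench} gives $\CE(\V^S)\approx0.288\,x_0$ and $\CE(\V^\infty)\approx0.425\,x_0$. Here $I=1/12$, $a=2$ and $\gamma>3$, so
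\[
\CE(\V_N)\sim\CE(\V_N^{qs})\sim\CE(\V^S)\,(N/6)^{1/4}.
\]
The right-hand side is about $0.46\,x_0$, $0.61\,x_0$ and $0.88\,x_0$ for quarterly, monthly and weekly dates ($N=40$, $120$ and $520$). These figures evaluate the leading term only and are not bounds for finite $N$.

\section{Conclusion}\label{sec:con}

With a geometric Brownian stock, constant premium rates and continuous rebalancing, the value of the correlated diffusion problem is not the limit of the values of any approximating models with bounded claims. For an ambiguity-averse Epstein--Zin insurer with $\gamma,\psi>1$, we have found the least growth of the certainty equivalent over $N$-accurate models, including its constant. This is a worst-case rate, and particular models may diverge faster.

The results do not cover models in which the stock jumps together with the claims, as in \cite{ccc}, in which premiums follow the claim intensity, or in which rebalancing is restricted. A justification of the correlated diffusion problem would need some such change of assumptions.

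\appendix

\section{Proof of Lemma~\ref{lem:comp} and Proposition~\ref{prop:exist}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Put $\Delta:=e^{-aK}(Y-Y')$. Then $\Delta-\int e^{-aK}\ell\,(Y^q-(Y')^q)\dd t$ is a local submartingale, and the integrand is non-negative where $\Delta>0$. By the Tanaka--Meyer formula, $\Delta^+$ is a local martingale plus a non-decreasing process. Since $0\le\Delta^+\le Y$, it is of class (D), hence a submartingale. For the last assertion take $Y'=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Uniqueness and monotonicity follow from Lemma~\ref{lem:comp}. So does the last assertion, because a solution $Y$ of class (D) for $z=0$ satisfies $0\le Y_t-Y_t^z\le\E^\Q_t[Y_T-Y^z_T]$.

For existence, let $C$ be a constant bound for the terminal value, and put $\tilde\ell:=\ell e^{a(q-1)K}$. Then $\int_0^T\tilde\ell\,\dd t<\infty$ a.s. For $i\in\mathbb N$, Picard iteration gives a bounded solution of the Lipschitz equation
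\[
\tilde Y^i_t=\E^\Q_t\Big[e^{-aK_T}Y_T^z-\int_t^T(\tilde\ell_s\wedge i)\big((\tilde Y^i_s)^+\wedge C\big)^q\dd s\Big].
\]
The preceding comparison argument shows that $0\le\tilde Y^{i+1}\le\tilde Y^i\le Ce^{-aK}$. Let $\tilde Y$ be the limit, and let $\tau_l:=\inf\{t:\int_0^t\tilde\ell\,\dd s\ge l\}\wedge T$. Stopped at $\tau_l$, the martingales $\tilde Y^i-\int(\tilde\ell\wedge i)(\tilde Y^i)^q\dd s$ are bounded uniformly in $i$. By dominated convergence and Doob's inequality, their limit $\tilde Y-\int\tilde\ell\,\tilde Y^q\dd s$ is a c\`adl\`ag martingale up to $\tau_l$. Almost surely $\tau_l=T$ for large $l$. Hence $e^{aK}\tilde Y$ is the required solution.
\end{proof}

\section{Proof of Proposition~\ref{prop:bench}}\label{app:B}

\begin{proof}
\emph{Step 1: (The penalty.)} Let $\Q\in\mathcal Q$. By Girsanov's theorem there is a predictable $\xi$ with $\int_0^T\xi^2\dd t<\infty$ such that $W^\Q:=W+\int\xi\,\dd t$ is a $\Q$-Brownian motion. Put $K':=K-\frac12\int\xi^2\dd t$. The process $\mathcal E(-\int\xi\,\dd W)/D$ is a positive local $\Q$-martingale. Minus its logarithm is therefore a local martingale plus a non-decreasing process. It also equals $\log D+\int\xi\,\dd W^\Q-\frac12\int\xi^2\dd t$, a special semimartingale with predictable part $K'$. Thus $K'$ is non-decreasing.

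\emph{Step 2: (It\^o's formula.)} Let $X$, with $X,X_->0$, satisfy \eqref{eq:X} with the last term replaced by $\dd O$, where $O$ has finite variation. Write $\Upsilon=\Upsilon_\eta(t,X_t)$, $A=A_{k(\eta)}(t)$, $m=c/X$ and $u=\sigma\pi^S/X$. Set
\[
\hat m:=\frac{\delta^\psi}{A},\quad\hat u:=\frac{\eta}{\gamma+\Phi},\quad\hat\xi:=\Phi\hat u,\quad\phi(m):=\frac{\delta\,m^{1-1/\psi}A^{-1/\psi}}{1-1/\psi}-m.
\]
The function $\phi$ has its maximum $\hat m/(\psi-1)$ at $\hat m$. Using $A'=k(\eta)A-\delta^\psi$, we obtain
\begin{equation}\label{eq:ito}
\dd\mathcal L\Upsilon=(1-\gamma)\Upsilon\,(\mathcal D\,\dd t+u\,\dd W^\Q)-a\Upsilon\,\dd K'+\partial_x\Upsilon_\eta(t,X_{t-})\,\dd O+\dd\Sigma,
\end{equation}
where
\[
\mathcal D:=\phi(m)-\phi(\hat m)-\frac\gamma2(u-\hat u)^2-(u-\hat u)(\xi-\hat\xi)+\frac{(\xi-\hat\xi)^2}{2\Phi}.
\]
The process $\Sigma:=\sum(\Delta\Upsilon-\partial_x\Upsilon_\eta(t,X_{t-})\Delta X)$ is non-decreasing by convexity. It vanishes when $O=0$.

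\emph{Step 3: (Verification.)} Call $m=\hat m$, $u=\hat u$, $\pi^{re}=0$ the \emph{stock-only plan}. For this plan $\mathcal D\ge0$, so $\Upsilon$ is a supersolution for every $\Q$. Lemma~\ref{lem:comp} gives $Y_0^z\le\Upsilon_\eta(0,x_0)$.

Conversely, let $\Q$ have density $\mathcal E(-\hat\xi W)$, and take any admissible strategy with $\pi^{re}=0$. Apply \eqref{eq:ito} to $X_t+e^{rt}z$. Now $\mathcal D\le0$ and $K'=0$, so we obtain a bounded subsolution whose terminal value is at most $Y_T^z$. Hence $Y^z_0\ge\Upsilon_\eta(0,x_0+z)$. Letting $z\downarrow0$ proves $(i)$.

In the diffusion model the same computation applies with $O=0$, with $\eta$ replaced by $(\eta,\eta^{re})$, and with the vector
\[
u=\big(\sigma\pi^S+\sqrt{\kappa\beta}\rho^S\pi^{re},\ \sqrt{\kappa\beta}\rho^{re}\pi^{re}\big)/X.
\]
The retention corresponding to $\hat u$ has the sign of $\eta^{re}/\rho^{re}$. This proves $(ii)$.
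\end{proof}

For compound Poisson claims with $\rho^S=0$, take $\Q=\PP$ and use $\Upsilon_{\eta_*}$ computed with $\Phi=0$. The jumps of $X$ are negative and $\partial_{xx}\Upsilon$ decreases in $x$, so $\Delta\Sigma\ge\frac12\partial_{xx}\Upsilon(t,X_{t-})(\Delta X)^2$. The compensator of the sum of these lower bounds is the second-order insurance term of the diffusion model. The subsolution argument of Step 3 therefore applies unchanged.

\section{Proof of Lemmas~\ref{lem:cap}, \ref{lem:strat} and \ref{lem:ex}}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
For $x>0$ put $\tau:=\inf\{u\ge s:K_u-K_s>x\}\wedge t$ and $B^x:=B\cap\{K_t-K_s\le x\}$. Since $\tau=t$ on $B^x$, we have $B^x\in\F_\tau$. The inequality $\log y\le y-1$ gives
\[
L\one_{B^x}\le\log\frac{D_\tau}{D_s}+\frac{D_s}{D_\tau}e^{L\one_{B^x}}-1.
\]
Take $\E^\Q_s$. By \eqref{eq:K}, the continuity of $K$ and Bayes' rule, $L\,\Q(B^x|\F_s)\le x+e^L\PP(B|\F_s)$. Now integrate against $ae^{-ax}\dd x$, noting that $\int_0^\infty ae^{-ax}\one_{B^x}\dd x=e^{-a(K_t-K_s)}\one_B$.
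\end{proof}

We use the following notation in the remaining proofs. Let $\mathsf n$ be a standard normal variable, let $\widehat W_t:=W_t+\eta t$, and put
\[
w_j:=\frac{\widehat W_{t_j}-\widehat W_{t_{j-1}}}{\sqrt h},\qquad y_j:=\frac{R_{t_j}-R_{t_{j-1}}}{\sqrt{\kappa\beta h}}.
\]
In the diffusion model these pairs are i.i.d.\ Gaussian, with unit variances, correlation $\rho$ and means $O(N^{-1/2})$. For a bounded Lipschitz function $f$ and $t\in[t_{j-1},t_j]$, let
\[
f^j_t:=\E\Big[f\Big(w+\sqrt{(t_j-t)/h}\;\mathsf n\Big)\Big]\Big|_{w=(\widehat W_t-\widehat W_{t_{j-1}})/\sqrt h}.
\]
This continuous process runs from $\E f(\mathsf n)$ to $f(w_j)$. By the heat equation and It\^o's formula, $\dd f^j$ is a bounded predictable multiple of $\dd\widehat W$. Finally, when $c=0$, discounted wealth satisfies $\dd Z=e^{-rt}(\sigma\pi^S\dd\widehat W+\pi^{re}\dd R)$.

\begin{proof}[Proof of Lemma~\ref{lem:strat}]
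\emph{Step 1: (A test statistic.)} For $\bar g>0$ define
\[
g(w):=\frac{(\rho w)^+}{\bar\rho^2}\wedge\bar g,\qquad\chi:=\frac{\bar\rho^2g^2}{2},\qquad F(w,y):=g(w)(y\wedge\bar g)-\chi(w)+\E\chi(\mathsf n).
\]
Let $(w,y)$ be centred Gaussian with unit variances and correlation $\rho$. Since $\rho wg(w)\ge\bar\rho^2g(w)^2$,
\[
\E[e^{-g(w)y}\,|\,w]=e^{-\rho wg(w)+\bar\rho^2g(w)^2/2}\le e^{-\chi(w)}.
\]
Also $\chi\le g\bar g$. Splitting according to whether $y\le\bar g$, we get
\[
\E e^{-F(w,y)}\le\big(1+\PP(\mathsf n>\bar g)\big)e^{-\E\chi(\mathsf n)}.
\]
As $\bar g\to\infty$, $\E\chi(\mathsf n)\to\rho^2/(4\bar\rho^2)=I$. Fix $\bar g$ so that the right-hand side is less than $e^{-(I-\varepsilon)}$. By dominated convergence, $\E e^{-F(w_j,y_j)}\le e^{-(I-\varepsilon)}$ in the diffusion model for large $N$. Markov's inequality and the portmanteau theorem then give, along every $N$-accurate sequence,
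\begin{equation}\label{eq:chernoff}
\limsup_{n\to\infty}\PP\Big(\sum_{j\le i}F(w_j,y_j)\le\varepsilon N\Big)\le e^{2\varepsilon N-Ii},\qquad i\le N.
\end{equation}

\emph{Step 2: (A bounded gain in each period.)} Fix $\lambda\in(0,1/\bar g]$ with $\lambda\bar gM/(\kappa\beta T)\le\varepsilon/4$. Take $n$ so large that $\lambda b_n\le\frac12\sqrt{\kappa\beta h}$. On $[t_{j-1},t_j]$, let $\mathcal E^j$ be the stochastic exponential of $\lambda(R-R_{t_{j-1}})/\sqrt{\kappa\beta h}$, stopped when it reaches $2$. Since $R$ has no upward jumps, $0<\mathcal E^j\le2$. Define
\[
\Gamma^j_t:=g^j_t\,\frac{\mathcal E^j_t-1}{\lambda}-\chi^j_t+\E\chi(\mathsf n).
\]
Then $\Gamma^j_{t_{j-1}}=0$ and $|\Gamma^j|\le C_1:=\bar g/\lambda+\bar g^2$. The process $g^j$ is continuous and $\mathcal E^j$ has finite variation, so their covariation is zero. Integration by parts shows that $\Gamma^j$ is the sum of an integral with respect to $\widehat W$ and an integral with respect to $R$. The first integrand is bounded, and the second lies in $[0,2\bar g/\sqrt{\kappa\beta h}]$.

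Put $\varsigma_j:=([R]_{t_j}-[R]_{t_{j-1}})/(\kappa\beta h)$. If $\mathcal E^j$ has been stopped, then $(\mathcal E^j_{t_j}-1)/\lambda\ge\bar g$. Otherwise we use
\begin{equation}\label{eq:log}
\log(1+x)\ge x-x^2\qquad(x\ge-1/2)
\end{equation}
to obtain $\mathcal E^j_{t_j}-1\ge\log\mathcal E^j_{t_j}\ge\lambda y_j-\lambda^2\varsigma_j$. In both cases
\begin{equation}\label{eq:gain}
\Gamma^j_{t_j}\ge F(w_j,y_j)-\lambda\bar g\varsigma_j.
\end{equation}

\emph{Step 3: (The stakes.)} Fix $\alpha>0$ with $\alpha C_1\le1/2$ and $\alpha C_1^2\le\varepsilon/4$. Put $c_0:=\alpha\varepsilon/6$ and $H':=H/(c_0N)$, and assume $c_0N\ge\max(1,-\log x_1)$. Define $Z_0:=x_1$ and
\[
Z_t:=Z_{t_{j-1}}+\alpha\,(Z_{t_{j-1}}\wedge H')\,\one_{\{Z_{t_{j-1}}<H\}}\,\Gamma^j_t,\qquad t\in[t_{j-1},t_j].
\]
This is a positive discounted wealth process, and the events $B_i$ decrease. Its retention is non-negative and at most $2e^{rT}\alpha\bar gH'/\sqrt{\kappa\beta h}=:C_0H/\sqrt N$.

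Let $\Lambda(x):=1+\log(x/H')$ for $x\le H'$ and $\Lambda(x):=x/H'$ for $x\ge H'$, so that $\Lambda'(x)=1/(x\wedge H')$. The derivative of $s\mapsto\Lambda(x+s(x\wedge H'))$ is at least $1/(1+s)$ for $s\ge0$, and at most $1/(1+s)$ for $-1<s\le0$. Hence
\begin{equation}\label{eq:pot}
\Lambda\big(x+s(x\wedge H')\big)\ge\Lambda(x)+\log(1+s),\qquad s>-1.
\end{equation}
Suppose that $B_i$ occurs, that $[R]_T\le M$ and that $\sum_{j\le i}F(w_j,y_j)>\varepsilon N$. Then $\sum_j\varsigma_j\le MN/(\kappa\beta T)$, and \eqref{eq:log}--\eqref{eq:pot} give
\[
\Lambda(Z_{t_i})-\Lambda(x_1)\ge\alpha\Big(\varepsilon N-\frac{\varepsilon N}4-\frac{\varepsilon N}4\Big)=3c_0N.
\]
But $\Lambda(x_1)\ge\log x_1-c_0N\ge-2c_0N$ and $\Lambda(Z_{t_i})<\Lambda(H)=c_0N$, a contradiction. Thus $B_i$ is contained in the union of $\{[R]_T>M\}$ and the event in \eqref{eq:chernoff}. The stated bounds follow for large $n$.
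\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
Let $J:=\one_{\{\vartheta\le t_*\}}$. For large $N$ we have $p:=\PP(J=1)\le e^{-(I+\varepsilon)N}<1/2$. Let $b=b_n\to0$ with $\sqrt b<h/2$, and put $t'_j:=t_j-\sqrt b$. We take $p^{re}=v/b$ and claims of size $b$ with intensity $(v/b-\varphi_t)/b$. They are obtained by thinning a unit Poisson measure $\mathcal P$ on $[0,T]\times\mathbb R_+$. Then $R$ has drift $\varphi$. We set $\varphi=0$ on each $(t_{j-1},t'_j]$, and it remains to define $\varphi$ on the windows $(t'_j,t_j]$.

\emph{Step 1: (Gaussian inputs.)} Put
\[
\tilde w_j:=\frac{W_{t'_j}-W_{t_{j-1}}}{(h-\sqrt b)^{1/2}},\qquad m_j:=\frac{\nu^{re}\kappa\zeta h+\sqrt{\kappa\beta h}\,\rho\,\tilde w_j}{\sqrt{vh}}=\frac\rho{\bar\rho}\tilde w_j+O(N^{-1/2}).
\]
The variables $(R_{t'_j}-R_{t_{j-1}})/\sqrt{vh}$ depend on $\mathcal P$ alone. They are i.i.d.\ and asymptotically standard normal as $b\to0$. The randomised quantile transform couples each of them with an exactly standard normal variable, so that the difference tends to zero in probability.

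Use these normal variables as the increments $\Delta_j\tilde\omega:=\tilde\omega_j-\tilde\omega_{j-1}$ of a Brownian motion $\tilde\omega$ on $[0,N]$, and interpolate by independent Brownian bridges. The $j$th randomiser and bridge are read off from the increments of $W'$ on $[t_{j-1},t'_j]$. Thus $\tilde\omega$, $W$ and $\vartheta$ are independent, and $\tilde\omega|_{[0,j]}$ is $\F_{t'_j}$-measurable.

\emph{Step 2: (Hiding the regime $J$.)} Let $m(u):=m_j$ for $u\in(j-1,j]$. Solve
\[
\dd\omega_u=\dd\tilde\omega_u+m(u)^+\frac{\Pi_u-J}{1-\Pi_u}\,\dd u,\qquad\dd\Pi_u=-m(u)^+\Pi_u\,\dd\omega_u,\qquad\omega_0=0,\quad\Pi_0=p,
\]
until $\Pi$ reaches $1/2$. Afterwards keep $\Pi$ constant and set $\dd\omega=\dd\tilde\omega$. Given $J$ and $W$, the coefficients are bounded and Lipschitz on $[0,1/2]$. Hence there is a unique strong solution, and $\omega|_{[0,j]}$ is $\F_{t'_j}$-measurable.

Condition on $W$. The second equation makes $\Pi$ a functional of the path $\omega$, and under Wiener measure this functional is a bounded martingale. Before $\Pi$ is stopped, $\omega$ has drift $-m^+$ if $J=1$ and drift $m^+\Pi/(1-\Pi)$ if $J=0$. By Girsanov's theorem, the law of $\omega$ has Wiener density $\Pi_N/p$ given $J=1$, and $(1-\Pi_N)/(1-p)$ given $J=0$. The mixture has density one. Therefore $\omega$ is a Brownian motion independent of $W$.

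\emph{Step 3: (The drift.)} On $(t'_j,t_j]$ let $\varphi$ be the truncation to $[-v/(2b),v/(2b)]$ of
\[
\sqrt{vh/b}\;\big(m_j+\Delta_j\omega-\Delta_j\tilde\omega\big).
\]
This process is predictable. The law of the bracket does not depend on $b$, so the truncation is inactive with probability tending to one. The martingale part of $R$ over a window has variance at most $2v\sqrt b$. Consequently, up to terms tending to zero in probability,
\[
W_{t_j}-W_{t_{j-1}}=\sqrt h\,\tilde w_j,\qquad R_{t_j}-R_{t_{j-1}}=\nu^{re}\kappa\zeta h+\sqrt{\kappa\beta h}\,(\rho\tilde w_j+\bar\rho\Delta_j\omega).
\]
By Step 2, the right-hand sides have the joint law of the increments of $(W,R^\infty)$. Moreover, $[R]_T\to vT<M$ in probability. So the sequence is $N$-accurate. The three terms in the bracket are Gaussian with bounded means and variances. Hence $\E\int_0^T\varphi^+\dd t=O(N\sqrt h)=O(\sqrt N)$. This proves $(i)$ and $(ii)$.

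\emph{Step 4: (The exceptional event.)} Let
\[
E':=\Big\{\sup_{u\le N}\Big(-\int_0^um^+\dd\tilde\omega+\frac12\int_0^u(m^+)^2\dd s\Big)\ge(I+\varepsilon)N-\log2\Big\}.
\]
Its probability does not depend on $b$. By Doob's inequality, the supremum of the stochastic integral is $O(\sqrt N)$ in $L^2$. Also $\frac1{2N}\sum_j(m_j^+)^2\to I$ in probability. Hence $\PP(E')\to0$.

On $\{J=1\}$, the expression under the supremum equals $\log(\Pi_u/p)$ until $\Pi$ is stopped. So on $\{J=1\}\setminus E'$ the process $\Pi$ never reaches $1/2$. There the bracket in Step 3 equals $m_j-m_j^+\le0$ for every $j$, which proves $(iii)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:div} and \ref{thm:main}}\label{app:D}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Take $g(w):=(\rho w)^+\wedge1$, extend each $g^j$ by constants outside $[t_{j-1},t_j]$, and set
\[
\Xi_t:=N^{-1/4}\sum_{j=1}^Ng^j_t\,(R_{t\wedge t_j}-R_{t\wedge t_{j-1}}).
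\]
First evaluate this functional in the diffusion model. There
\[
\Xi_{t_i}=\sqrt{\kappa\beta T}\,N^{-3/4}\sum_{j\le i}g(w_j)y_j.
\]
The summands are i.i.d.\ with bounded variance, and their mean tends to $\E[g(\mathsf n)\rho\mathsf n]>0$. Within a period, $\Xi$ differs from its value at the preceding date by at most $2N^{-1/4}\sup|R^\infty|$. Kolmogorov's inequality now gives $\inf_t\Xi_t\to0$ and $\Xi_T\to\infty$ in probability as $N\to\infty$.

Fix $N$ so large that the event $\{\inf_t\Xi_t>-x_1/2,\ \Xi_T>H\}$ has probability greater than $1-\varepsilon$, that $e^{rT}N^{-1/4}\le\varepsilon$, and that $N^{-1/4}\sup_nb_n\le x_1/2$. The map $(W,R)\mapsto\Xi$ is continuous in the uniform norm, and the limit paths are continuous. So the same probability bound holds in $\M_n$ for large $n$.

In $\M_n$ the covariation of $g^j$ and $R$ is zero. On $(t_{j-1},t_j]$ we therefore have
\[
\dd\Xi_t=N^{-1/4}\big(g^j_t\,\dd R_t+(R_{t-}-R_{t_{j-1}})\,\dd g^j_t\big).
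\]
Thus $x_1+\Xi$ is a discounted wealth process with retention in $[0,\varepsilon]$. Stop it when $\Xi\le-x_1/2$. It then remains non-negative, and the first assertion follows.

Now apply this strategy with $x_1=x_0/2$ and $\varepsilon\le1$, and keep $x_0/2$ in the bond. For $\Phi>0$, Lemmas~\ref{lem:comp} and \ref{lem:cap} give
\[
Y^z_0\le C\Big(\frac1{aL}+\frac{e^L\varepsilon}{L}+H^{1-\gamma}\Big)
\]
for all $\Q$, $z$ and $L$, where $C$ depends only on the fixed parameters. For $\Phi=0$ the bound is $C(\varepsilon+H^{1-\gamma})$. Taking $L$ and $H$ large, and then $\varepsilon$ small, shows that $\V^{qs}(\M_n)\to0$. Since $\V^{qs}\le\V\le0$, also $\V(\M_n)\to0$. Finally, $\V^\infty<0$ by Proposition~\ref{prop:bench}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Upsilon=\Upsilon_\eta$. Constants $C$ do not depend on $N$, $H$, $z$, $\Q$ or the model.

\emph{Step 1: (The insurer's strategy.)} Fix $x_1\in(0,x_0/2)$, $s_0\in(0,T)$ and $0<\varepsilon<Is_0/(6T)$. Let $i:=\lceil s_0/h\rceil$ and $s:=t_i$. Let $N$ be large, take an $N$-accurate sequence, and let $n$ be large. The insurer keeps three accounts.
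\begin{itemize}
\item The first holds $x_1$ in the bond until $T$.
\item The second starts from $x_1$ and follows Lemma~\ref{lem:strat}, with a target $H$ to be chosen.
\item The third holds $x_0-2x_1$ in the bond until $s$, and then follows the stock-only plan. All consumption comes from this account.
\end{itemize}
The first two accounts give
\begin{equation}\label{eq:YT}
Y^z_T\le C\one_{B_N}+CH^{1-\gamma}.
\end{equation}
By Step 3 of Appendix~\ref{app:B}, the third account provides a supersolution on $[s,T]$ whose terminal value is at least $Y_T^z$. Hence
\begin{equation}\label{eq:Ys}
Y^z_s\le\Upsilon_*:=\Upsilon\big(s,e^{rs}(x_0-2x_1)\big).
\end{equation}

\emph{Step 2: (Lower bounds on the value.)} Suppose $\Phi>0$, and let
\[
E:=\{\PP(B_N|\F_s)>e^{-2\varepsilon N}\}.
\]
Lemma~\ref{lem:strat} and Markov's inequality give
\[
\PP(E)\le e^{-(I-5\varepsilon)N},\qquad\PP(B_i)\le e^{-2\varepsilon N}.
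\]
On $E$ we use \eqref{eq:Ys}. Off $E$ we use \eqref{eq:YT} with Lemmas~\ref{lem:comp} and \ref{lem:cap} on $[s,T]$, taking $L=\varepsilon N$. Since $B_N\subset B_i\in\F_s$, this yields
\[
Y^z_s\le\Upsilon_*\one_E+\frac CN\one_{B_i}+CH^{1-\gamma}.
\]
Apply the same two lemmas on $[0,s]$, with $L=(I-6\varepsilon)N$ for $E$ and $L=\varepsilon N$ for $B_i$. For all $\Q$ and $z$ we obtain
\begin{equation}\label{eq:lower}
Y^z_0\le\Upsilon_*\frac{1+ae^{-\varepsilon N}}{a(I-6\varepsilon)N}+\frac C{N^2}+CH^{1-\gamma}.
\end{equation}
Choose $H=N^{2/(\gamma-1)}$. Let $N\to\infty$, then $\varepsilon\to0$, and then $s_0,x_1\to0$. This gives
\begin{equation}\label{eq:half}
\limsup_{N\to\infty}N(1-\gamma)\V_N\le\frac{\Upsilon(0,x_0)}{aI}.
\end{equation}
The choice $H=\sqrt N/C_0$ gives a quota-share strategy. If $\gamma>3$, then $H^{1-\gamma}=o(1/N)$, so \eqref{eq:half} also holds for $\V^{qs}_N$. If $\gamma\le3$, then \eqref{eq:lower} gives $|\V_N^{qs}|\le CN^{(1-\gamma)/2}$.

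For $\Phi=0$, \eqref{eq:YT} gives directly $Y_0^z\le C(e^{-(I-3\varepsilon)N}+H^{1-\gamma})$. Taking $H=e^{c_0N}$ proves the last inequality in $(iii)$. Taking $H=\sqrt N/C_0$ gives $|\V_N^{qs}|\le CN^{(1-\gamma)/2}$ again.

\emph{Step 3: (An inequality in the extremal models.)} Fix $\varepsilon>0$, a model from Lemma~\ref{lem:ex}, any admissible strategy and $z>0$. Define
\[
\tau:=\inf\Big\{t:\int_0^t\pi^{re}\varphi^+\dd s\ge z\Big\}\wedge T,\qquad\bar X_t:=X_t+e^{rt}\Big(2z-\int_0^t\pi^{re}\varphi^+\dd s\Big).
\]
On $[0,\tau]$ we have $\bar X\ge X+z$, so $\bar\Upsilon:=\Upsilon(t,\bar X_t)\le Cz^{1-\gamma}$.

Consider a measure $\Q\in\mathcal Q$ which distorts $W$ by $\xi=\hat\xi$, may change the rate of $\vartheta$, and changes nothing else. The process $\bar X$ has the form required in \eqref{eq:ito}, with $\dd O=\pi^{re}(\dd R-e^{rt}\varphi^+\dd t)$. This $O$ is a local $\Q$-supermartingale. Since $\mathcal D\le0$ and $\partial_x\Upsilon<0$, the process $\mathcal L\bar\Upsilon+a\int\bar\Upsilon\,\dd K'$ is a local submartingale on $[0,\tau]$.

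Let $\Theta$ be a $[0,1]$-valued process of finite variation which has no common jumps with $R$ and for which $e^{-aK'}\Theta$ is a $\Q$-martingale. Then
\[
\dd\mathcal L(\Theta\bar\Upsilon)=\Theta_-\big(\dd\mathcal L\bar\Upsilon+a\bar\Upsilon\,\dd K'\big)+\bar\Upsilon_-\big(\dd\Theta-a\Theta\,\dd K'\big)+\ell\,\bar\Upsilon^q(\Theta-\Theta^q)\,\dd t.
\]
As $q>1$, the last term is non-negative, so $\Theta\bar\Upsilon$ is a bounded subsolution on $[0,\tau]$. On $\{\tau=T\}$ its terminal value is at most $Y_T^z$. Lemma~\ref{lem:comp} and $K\ge K'$ give
\begin{equation}\label{eq:upper}
(1-\gamma)V_0^\Q\ge Y^z_0\ge\Theta_0\Upsilon(0,x_0+2z)-Cz^{1-\gamma}\,\E^\Q\big[e^{-aK'_\tau}\Theta_\tau\one_{\{\tau<T\}}\big].
\end{equation}

\emph{Step 4: (Upper bounds in $(i)$ and $(iii)$.)} Suppose $\Phi>0$. Let $\Q$ change the rate of $\vartheta$ on $[0,t_*]$ to $1/t_*$. Then
\[
K'_t=L_N\,\frac{t\wedge\vartheta\wedge t_*}{t_*},\qquad L_N:=(I+\varepsilon)N-1+e^{-(I+\varepsilon)N}.
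\]
With $J=\one_{\{\vartheta\le t_*\}}$, take $\Theta_t:=\E^\Q_t[e^{-a(K'_T-K'_t)}J]$. This process is deterministic and smooth before $\vartheta\wedge t_*$, and equals $J$ afterwards. Its only possible jump is at $\vartheta$, which is a.s.\ not a claim time. Moreover,
\[
\Theta_0=\int_0^1e^{-(1+aL_N)u}\dd u\sim\frac1{a(I+\varepsilon)N}.
\]
By Lemma~\ref{lem:ex}, $\tau\ge t_*$ and $J\one_{\{\tau<T\}}\le J\one_{E'}$. The event $E'$ is independent of $\vartheta$ under $\Q$. So the expectation in \eqref{eq:upper} is at most $\Theta_0\Q(E')$. The Cauchy--Schwarz inequality gives $\Q(E')\le e^{\hat\xi^2T/2}\PP(E')^{1/2}$. These bounds do not depend on the strategy or on $n$. Hence
\begin{equation}\label{eq:upper2}
(1-\gamma)\V_N\ge\Theta_0\Big(\Upsilon(0,x_0+2z)-Cz^{1-\gamma}\PP(E')^{1/2}\Big).
\end{equation}
Letting $N\to\infty$ and then $z,\varepsilon\to0$ gives
\[
\liminf_{N\to\infty}N(1-\gamma)\V_N\ge\frac{\Upsilon(0,x_0)}{aI}.
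\]
Together with Step 2 and $\V_N^{qs}\le\V_N$, this proves $(i)$.

For $\Phi=0$, take $\Q=\PP$ and $\Theta_t=\PP(J=1|\F_t)$. Then \eqref{eq:upper2} holds with $\Theta_0\sim e^{-(I+\varepsilon)N}$. This proves the first inequality in $(iii)$.

\emph{Step 5: (Upper bound in $(ii)$.)} Leave $\vartheta$ undistorted, so that $K'=0$, and take $\Theta=1$. Let $z=\bar z\sqrt N$. For a quota-share strategy, Markov's inequality and Lemma~\ref{lem:ex}$(ii)$ give $\PP(\tau<T)\le C/\bar z$. Therefore $\Q(\tau<T)\le C\bar z^{-1/2}$. Once $z\ge x_0$, \eqref{eq:upper} yields
\[
(1-\gamma)\V^{qs}_N\ge z^{1-\gamma}\big(\Upsilon(0,3)-C\bar z^{-1/2}\big).
\]
For a sufficiently large fixed $\bar z$, the right-hand side is a positive multiple of $N^{(1-\gamma)/2}$. With Step 2, this proves $(ii)$.
\end{proof}

\end{document}
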